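\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Misclassification in the Contextual-LSBM:\\ A Short Proof of the Lower Bound without Regularity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Contextual Labeled Stochastic Block Model (CLSBM), communities are to be recovered from labeled edges and Gaussian node attributes. Jin, Zhang and Zhang showed that an algorithm can misclassify only $s=o(n)$ of the $n$ nodes on average only if $nD\ge(1-o(1))\log(n/s)$, where $D$ is a divergence of the model. We give a short, self-contained proof of this theorem. Counting pairs of nodes that are wrongly joined or separated reduces the problem to one binary test, and Jensen's inequality bounds the error of that test. The proof needs no bound on the ratios of the edge probabilities, on the density of the graph, or on the Gaussian means, and it gives an explicit inequality for every $n$.
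\end{abstract}

\section{Introduction}

Community detection asks for the hidden partition of the nodes of a network. Its standard benchmark is the Stochastic Block Model (SBM) \cite{holland}, where the chance of an edge depends only on the communities of its endpoints. The labeled SBM (LSBM) \cite{heimlicher,yun} allows several kinds of edges. The Contextual-LSBM (CLSBM) of Jin, Zhang and Zhang \cite{jin} also attaches to each node a Gaussian vector whose mean depends on its community.

The main theorem of \cite{jin} states that every algorithm for the CLSBM misclassifies at least about $n\exp(-nD)$ nodes in expectation, where the divergence $D$ combines the information in the edges and in the attributes. It assumes that the graph is sparse with growing degrees, that ratios of edge probabilities are bounded, and that the means are not too large. The authors suggest that the last two assumptions come from their method and might be avoidable.

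In this paper we prove the theorem by a simpler argument, which uses none of these assumptions. Any clustering says whether nodes $1$ and $2$ belong together, and this answer does not depend on how the communities are named. If the communities of all nodes other than node $1$ are revealed, the answer becomes a test between two product distributions. We bound the error of this test by exponential tilting, with the tilting parameter kept away from $0$ and $1$. This restriction costs an arbitrarily small fraction of the exponent, and in return the variance that we need to control is bounded automatically.

\subsection{Organization}
Section~\ref{sec:related} compares the argument with earlier ones. Section~\ref{sec:main} defines the model and states the theorem, and Section~\ref{sec:concl} concludes. The whole proof consists of Appendix~\ref{app:main} and two short applications of Jensen's inequality in Appendix~\ref{app:lemmas}. Appendix~\ref{app:remark} concerns a closed form of the exponent and is not needed for the theorem.

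\subsection{Notations}
We write $[K]=\{1,\dots,K\}$, $S_K$ for its permutations, and $\KL(q\Vert p)=\E_q\log(q/p)$. Densities are taken with respect to counting measure, Lebesgue measure, or products of these. For probability densities $p,p'$ and $t\in[0,1]$, let
\[
H_t(p,p'):=-\log\int_{\{pp'>0\}}p^{1-t}\,p'^{\,t}.
\]
This quantity is additive over independent coordinates, and it is nonnegative because $p^{1-t}p'^{\,t}\le(1-t)p+tp'$.

\section{Related work and main contributions}\label{sec:related}

The closest work is \cite[Theorem 1]{jin}, which extends the LSBM bound of Yun and Proutiere \cite[Theorem 1]{yun}. Both proofs perturb the network at the first node belonging to one of two communities. They show that the optimizer defining $D$ balances two divergences, and they estimate two moments of a log-likelihood ratio, with cases according to the position of the perturbed node. The proof in \cite{jin} imports its change-of-measure inequality and the graph part of the first moment from \cite{yun}, and it also solves an optimization problem over densities for the attribute part.

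Other lower bounds for block and mixture models reduce clustering to testing, and must first deal with the unknown permutation of the communities. Zhang and Zhou \cite{zhang} symmetrize the estimator. Gao et al.\ \cite{gao} and Dreveton et al.\ \cite{dreveton24,dreveton25} pass to a subproblem in which many labels are fixed. Avrachenkov, Dreveton and Leskel\"a \cite{avrachenkov} analyze the optimal alignment, and obtain a finite-$n$ bound that contains a second-moment term. For the testing problem itself, lower bounds by tilting with a standard-deviation correction go back to Shannon, Gallager and Berlekamp \cite[Theorem 5]{sgb}, and Zhou and Li \cite{zhou} find the order of the prefactor under a third-moment condition.\footnote{In \cite[Lemma 2]{dreveton24} the Chernoff information $\max_tH_t$ is stated to be the error exponent for arbitrary sequences of pairs of densities. We cannot quote this, since some hypothesis is needed. For $(1-\delta,\delta)$ against $(\delta,1-\delta)$ the optimal error is $\delta$, while $\max_tH_t\sim\frac12\log(1/\delta)$ as $\delta\to0$.}

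Our contribution is to shorten both the reduction and the testing bound.
\begin{itemize}
\item A matching of the nodes removes the permutation in a few lines. We need no alignment, no perturbed network and no concentration of community sizes. Comparing partitions through pairs is the idea of the Rand index \cite{rand}; for its relation to the misclassification error see \cite{meila,avrachenkov}.
\item A single inequality for $\cosh$ replaces the second-moment computation, and we never have to identify the optimizers in $D$. Nakibo\u{g}lu \cite[Lemma 17]{nakiboglu} earlier bounded the moments of a tilted log-likelihood ratio by a R\'enyi divergence. That bound does not vanish with the divergence, which is what sparse graphs require.
\end{itemize}
The tilted density is the classical one of \cite{chernoff,sgb}, and bounding a testing error by Jensen's inequality is familiar from \cite{bh}. No result from these papers is used in the proofs below.

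\section{Model description and main result}\label{sec:main}

\subsection{Model definition}
As in \cite{jin}, the number $K\ge2$ of communities and their positive probabilities $\bs\alpha=(\alpha_1,\dots,\alpha_K)$ are fixed. Put $\alpha_*:=\min_k\alpha_k\le1/2$. For $k,k'\in[K]$, let $\mb P(k,k')=\mb P(k',k)$ be a probability vector on $\{0,\dots,L\}$ with entries $\mb P(k,k',l)$. Let $p_X(k)$ be the density of $\mathcal N(\bs\mu_k,\mb I_d)$. The parameters $L$, $d$, $\mb P$ and $\bs\mu$ may depend on $n$ in any way.

\begin{definition}[CLSBM]
The communities $\sigma(1),\dots,\sigma(n)$ are drawn independently from $\bs\alpha$. Given $\sigma$, the edge labels $A_{ij}\sim\mb P(\sigma(i),\sigma(j))$, $i<j$, and the attributes $\mb x_i\sim p_X(\sigma(i))$, $i\in[n]$, are all independent.
\end{definition}

An algorithm, possibly randomized, sees the edge labels and attributes and returns $\hat\sigma:[n]\to[K]$. The least possible expected number of misclassified nodes is
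\begin{equation}\label{eq:risk}
\bar s:=\inf_{\hat\sigma}\ \E\Bigl[\min_{\pi\in S_K}\#\{i:\pi(\hat\sigma(i))\ne\sigma(i)\}\Bigr].
\end{equation}
In \cite{jin} the minimum over $\pi$ stands outside the expectation. That can only increase the value, so our lower bound covers both conventions.

\subsection{Lower bound on the number of misclassified nodes}
The divergence of \cite{jin} is
\begin{equation}\label{eq:D}
D:=\min_{a\ne b}\ \inf_{\mb q_A,\,q_X}\Bigl[\max_{c\in\{a,b\}}\sum_{k=1}^K\alpha_k\KL\bigl(\mb q_A(k)\Vert\mb P(k,c)\bigr)+\frac1n\max_{c\in\{a,b\}}\KL\bigl(q_X\Vert p_X(c)\bigr)\Bigr],
\end{equation}
where each $\mb q_A(k)$ is a probability vector on $\{0,\dots,L\}$ and $q_X$ is a probability density on $\mathbb R^d$. Our proof works with the Chernoff-type divergence
\begin{equation}\label{eq:C}
C:=\min_{a\ne b}\ \max_{t\in[0,1]}\Bigl[\sum_{k=1}^K\alpha_kH_t\bigl(\mb P(k,a),\mb P(k,b)\bigr)+\frac1nH_t\bigl(p_X(a),p_X(b)\bigr)\Bigr].
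\end{equation}
Completing the square gives $H_t(p_X(a),p_X(b))=\frac12t(1-t)\|\bs\mu_a-\bs\mu_b\|_2^2$.

\begin{theorem}[Lower bound]\label{thm:main}
In every CLSBM we have $C\le D$, and for all $n\ge2$ and $\eps\in(0,1/2)$,
\begin{equation}\label{eq:finite}
\log\frac n{\bar s}\ \le\ \frac{(n+\alpha_*^{-1})\,C}{1-\eps}+\frac{\sqrt n\,C+2\sqrt{nC}}{\alpha_*\eps}+\log\frac3{\alpha_*^2}.
\end{equation}
Consequently, if $0<s=o(n)$ and $\limsup_{n\to\infty}\bar s/s\le1$, then
\begin{equation}\label{eq:limit}
\liminf_{n\to\infty}\frac{nD}{\log(n/s)}\ \ge\ \liminf_{n\to\infty}\frac{nC}{\log(n/s)}\ \ge\ 1.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Let $\bar p:=\max_{k,k'}\max_{l\ge1}\mb P(k,k',l)$. Theorem 1 of \cite{jin} is the bound \eqref{eq:limit} for $D$ under the further hypotheses $\bar p=\omega(1/n)$, $\bar p=o(1)$, $\mb P(i,j,l)/\mb P(i,k,l)\le\eta_1$ and $\|\bs\mu_k\|_2\le\eta_2=o(n)$. Theorem~\ref{thm:main} shows that all four can be dropped.

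\begin{remark}\label{rem:closed}
Remark 1 of \cite{jin} expresses the exponent in the closed form
\[
D_{\mathrm{CH}}:=\min_{a\ne b}\sup_{0<t<1}\Bigl[\sum_{k=1}^K\alpha_k\sum_{l=1}^L\delta_t\bigl(\mb P(k,a,l),\mb P(k,b,l)\bigr)+\frac{t(1-t)}{2n}\|\bs\mu_a-\bs\mu_b\|_2^2\Bigr],
\]
where $\delta_t(x,y):=(1-t)x+ty-x^{1-t}y^t$. This formula uses one $t$ for edges and attributes, whereas \eqref{eq:D} optimizes the two parts separately. Our bound covers this version too. If $L$ is fixed and $\bar p=o(1)$, then $C\le(1+o(1))D_{\mathrm{CH}}$ by Appendix~\ref{app:remark}, so \eqref{eq:limit} holds with $D_{\mathrm{CH}}$ in place of $D$.
\end{remark}

\section{Conclusion}\label{sec:concl}
The lower bound for the CLSBM follows from a count of pairs and from Jensen's inequality under a tilted distribution. It holds for sparse and dense graphs, for edge labels that some communities never produce, and for arbitrary means. We have not optimized the lower-order terms in \eqref{eq:finite}, and we do not address whether an efficient algorithm attains the exponent $nC$.

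\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The inequality $C\le D$ is Lemma~\ref{lem:CD}. To prove \eqref{eq:finite} we may assume $C<\infty$. Fix communities $a\ne b$ that attain the minimum in \eqref{eq:C}, and put $\Delta:=\|\bs\mu_a-\bs\mu_b\|_2$. Collect the data involving node $1$, together with the communities of the other nodes, in $Y=(Y_1,\dots,Y_n)$:
\[
Y_1:=\mb x_1,\qquad Y_v:=(\sigma(v),A_{1v})\quad(v\ge2).
\]
Let $f$ and $g$ be the densities of $Y$ given $(\sigma(1),\sigma(2))=(a,a)$ and $(b,a)$, respectively. Both are products, $f=\prod_vf_v$ and $g=\prod_vg_v$. Part 1 bounds $\bar s$ in terms of $\int\min(f,g)$, and Part 2 bounds this integral.

\subsection{Part 1: from clustering to testing}
Fix an algorithm $\hat\sigma$. Call a pair $\{i,j\}$ \emph{wrong} if exactly one of the equalities $\hat\sigma(i)=\hat\sigma(j)$ and $\sigma(i)=\sigma(j)$ holds. Whatever the permutation $\pi$, a wrong pair contains a misclassified node. So the minimum in \eqref{eq:risk} is at least the number of wrong pairs among the $\lfloor n/2\rfloor\ge n/3$ disjoint pairs $\{1,2\},\{3,4\},\dots$

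Given $Y$ and $\sigma(1)$, the law of the data not involving node $1$ is determined by $\sigma(2),\dots,\sigma(n)$, which are part of $Y$. Hence the conditional probability that $\hat\sigma(1)=\hat\sigma(2)$ is a function $\phi(Y)\in[0,1]$ of $Y$ alone, and
\[
\P(\{1,2\}\text{ is wrong})\ \ge\ \alpha_a^2\int(1-\phi)f+\alpha_a\alpha_b\int\phi\,g\ \ge\ \alpha_*^2\int\min(f,g).
\]
The model is invariant under renumbering the nodes and $\hat\sigma$ is arbitrary, so this bound holds for every pair. Therefore
\begin{equation}\label{eq:pairs}
\bar s\ \ge\ \frac{\alpha_*^2\,n}3\int\min(f,g).
\end{equation}

\subsection{Part 2: the error of the test}
For $u\in[0,1]$ put $h_v(u):=H_u(f_v,g_v)$ and $\psi(u):=H_u(f,g)=\sum_vh_v(u)$. In terms of $G_k(u):=H_u(\mb P(k,a),\mb P(k,b))\ge0$,
\[
h_1(u)=\tfrac12u(1-u)\Delta^2,\qquad h_2=G_a,\qquad h_v=-\log\sum_k\alpha_ke^{-G_k}\le\sum_k\alpha_kG_k\quad(v\ge3),
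\]
where the inequality is Jensen's. These functions are smooth. By \eqref{eq:C} we have $\sum_k\alpha_kG_k+h_1/n\le C$ on $[0,1]$, and so
\begin{equation}\label{eq:sizes}
\psi\le(n+\alpha_*^{-1})\,C,\qquad \Delta^2\le8nC,\qquad h_v\le C/\alpha_*\quad(v\ge2).
\end{equation}

Let $t$ maximize $\psi$ over $[\eps,1-\eps]$, and consider the product probability density $q:=e^{\psi(t)}f^{1-t}g^t$. Under $q$ the variables $Z_v:=\log(g_v/f_v)(Y_v)$ are independent. Their sum $Z$ satisfies $\E_qZ=-\psi'(t)$ and
\[
\log\frac qf=\psi(t)+tZ,\qquad \log\frac qg=\psi(t)-(1-t)Z.
\]
These two variables have means $\kappa_0:=\KL(q\Vert f)\ge0$ and $\kappa_1:=\KL(q\Vert g)\ge0$, and each exceeds its mean by at most $|Z-\E_qZ|$. Jensen's inequality thus gives
\begin{equation}\label{eq:jensen}
-\log\int\min(f,g)\ \le\ \E_q\max\Bigl(\log\frac qf,\log\frac qg\Bigr)\ \le\ \max(\kappa_0,\kappa_1)+\sqrt{\Var_qZ}.
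\end{equation}

\begin{itemize}
\item \emph{Upper bound for the means.} For $u\in[\eps,1-\eps]$, the choice of $t$ gives $(u-t)\psi'(t)\le0$. Hence
\[
(1-u)\kappa_0+u\kappa_1=\psi(t)+(u-t)\psi'(t)\le\psi(t).
\]
Taking $u=\eps$ and $u=1-\eps$, we obtain
\begin{equation}\label{eq:mean}
\max(\kappa_0,\kappa_1)\le\frac{\psi(t)}{1-\eps}\le\frac{(n+\alpha_*^{-1})\,C}{1-\eps}.
\end{equation}

\item \emph{Upper bound for the variance.} Under $q$, the vector $Y_1$ is Gaussian with covariance $\mb I_d$, and $Z_1$ is affine in $Y_1$ with gradient $\bs\mu_b-\bs\mu_a$. So $\Var_qZ_1=\Delta^2\le8nC$. For $v\ge2$, we have $h_v(t\pm\eps)\ge0$ because $t\pm\eps\in[0,1]$, and therefore
\[
\E_q\,e^{\pm\eps Z_v}=e^{h_v(t)-h_v(t\pm\eps)}\le e^{C/\alpha_*}.
\]
Apply Lemma~\ref{lem:cosh} to each $\eps Z_v$ and add the variances. Since $\alpha_*,\eps\le1/2$, this gives
\begin{equation}\label{eq:var}
\sqrt{\Var_qZ}\ \le\ \sqrt{8nC}+\frac{\sqrt n}\eps\Bigl(\frac C{\alpha_*}+\sqrt{\frac{2C}{\alpha_*}}\Bigr)\ \le\ \frac{\sqrt n\,C+2\sqrt{nC}}{\alpha_*\eps}.
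\end{equation}
\end{itemize}
Together, \eqref{eq:pairs} and \eqref{eq:jensen}--\eqref{eq:var} prove \eqref{eq:finite}.

Finally, let $s$ be as in the theorem, so that $\bar s\le2s$ for large $n$. For fixed $\eps$, \eqref{eq:finite} yields
\[
\log\frac ns\le\Bigl(\frac1{1-\eps}+O(n^{-1/2})\Bigr)nC+O\bigl(\sqrt{nC}+1\bigr),
\]
with constants depending only on $\alpha_*$ and $\eps$. The left side tends to infinity, hence so does $nC$. It follows that $\liminf nC/\log(n/s)\ge1-\eps$, and letting $\eps\to0$ proves \eqref{eq:limit}.\qed

\section{Proof of Remark~\ref{rem:closed}}\label{app:remark}
\begin{proof}
Assume $L\bar p\le1/2$, and let $a\ne b$ attain the minimum in $D_{\mathrm{CH}}$. Fix $k$ and $t\in(0,1)$, and write $p=\mb P(k,a)$ and $p'=\mb P(k,b)$. Since $p_0,p_0'\ge1-L\bar p$, the sum
\[
S:=\sum_{l=0}^L\delta_t(p_l,p_l')=1-e^{-H_t(p,p')}
\]
is at most $L\bar p$. Thus $H_t(p,p')=-\log(1-S)\le S/(1-L\bar p)$.

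It remains to bound the term $l=0$. The function $\delta_t(p_0,\cdot)$ and its derivative vanish at $p_0$, and its second derivative is at most $1$ on $[1/2,1]$. Taylor's theorem and the Cauchy--Schwarz inequality give
\[
\delta_t(p_0,p_0')\le\frac12\Bigl(\sum_{l=1}^L(p_l-p_l')\Bigr)^2\le2L\bar p\sum_{l=1}^L\Bigl(\sqrt{p_l}-\sqrt{p_l'}\Bigr)^2=4L\bar p\sum_{l=1}^L\delta_{1/2}(p_l,p_l').
\]
The average of the right side over $k$, with weights $\alpha_k$, is at most $4L\bar p\,D_{\mathrm{CH}}$. So the bracket in \eqref{eq:C} is at most $\frac{1+4L\bar p}{1-L\bar p}D_{\mathrm{CH}}$ for all $t\in(0,1)$, and by continuity also for $t\in\{0,1\}$.
\end{proof}

\section{Technical lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:CD}
The divergences \eqref{eq:D} and \eqref{eq:C} satisfy $C\le D$.
\end{lemma}
\begin{proof}
For probability densities $p,p',q$ with $\KL(q\Vert p)$ and $\KL(q\Vert p')$ finite, Jensen's inequality gives the standard bound
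\[
H_t(p,p')\le-\log\E_q\bigl[(p/q)^{1-t}(p'/q)^t\bigr]\le(1-t)\KL(q\Vert p)+t\KL(q\Vert p').
\]
Take any $a,b,\mb q_A,q_X$ for which the bracket in \eqref{eq:D} is finite. Apply the bound to each term of \eqref{eq:C}, with $q=\mb q_A(k)$ or $q=q_X$. A convex combination of two numbers is at most their maximum, so for every $t$ the bracket in \eqref{eq:C} is at most the bracket in \eqref{eq:D}.
\end{proof}

\begin{lemma}\label{lem:cosh}
If $h\ge0$ and a random variable $W$ satisfies $\E e^{W}\le e^h$ and $\E e^{-W}\le e^h$, then $\sqrt{\E W^2}\le h+\sqrt{2h}$.
\end{lemma}
\begin{proof}
The function $y\mapsto\cosh\sqrt y=\sum_{j\ge0}y^j/(2j)!$ is convex on $[0,\infty)$, so $\cosh\sqrt{\E W^2}\le\E\cosh W\le e^h$. Moreover, $\arcosh(e^h)=h+\log\bigl(1+\sqrt{1-e^{-2h}}\bigr)\le h+\sqrt{2h}$.
\end{proof}

\end{document}
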